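# AN EXACT DESCRIPTION OF THE VALUE FUNCTION ALONG RAYS FOR ANALYTIC PARAMETRIC MPECS UNDER RELAXED CONSTANT RANK AND SECOND-ORDER GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which functions arise as the value function of an analytic parametric mathematical program with equilibrium constraints (MPEC) along a ray $p^*+td$, $t\downarrow0$. We assume restricted inf-compactness and, at each optimal solution, MPEC relaxed constant rank regularity and second-order growth. The germs that are continuous at $t=0$ are exactly the convergent Puiseux series obeying three rules: no fractional exponent is smaller than $9/2$, the coefficient of $t^{9/2}$ is nonpositive, and the first nonzero coefficient with exponent in $(9/2,5)$, if any, is negative. Every such series is realized on a nonnegative orthant under the second-order sufficient condition, so linear independence of the active gradients yields no further rule. For $C^5$ data in $n$ variables, the same description holds modulo $O(t^5)$ along every ray on which the value function is continuous. The exponents below five then have a common denominator of at most $3^n$, and the denominator $2^n-3$ occurs for each $n\ge3$.

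**Key words.** parametric mathematical program with equilibrium constraints, value function, relaxed constant rank, second-order growth, Puiseux series

**AMS subject classifications.** 90C30, 90C31, 90C33, 14P20

## 1. Introduction.

Sensitivity theorems restrict the way in which an optimal value can respond to a perturbation. To see how far they can be improved, one has to know which responses actually occur. We study this question for

$$
(\mathrm{MPEC}_p)\qquad
\begin{aligned}
\min_{x\in\mathbb R^n}\ & f(x,p)\\
\text{s.t. }\ & g(x,p)\le0,\quad h(x,p)=0,\\
&0\le G(x,p)\perp H(x,p)\ge0 .
\end{aligned}
$$

We write $\mathcal X(p)$ for the feasible set, $\mathcal V(p)$ for the optimal value, and $\mathcal O(p)$ for the set of optimal solutions. For a fixed parameter $p^*$ and direction $d$, we put

$$v(t):=\mathcal V(p^*+td),\qquad t\ge0 .$$

The first-order theory under constant rank conditions is due to Janin [12] and to Minchenko and Stakhovski [15]. Guo, Lin, Ye, and Zhang [10, Theorem 3.11] extended it to MPECs. They proved that $v'(0+)$ exists under restricted inf-compactness, MPEC relaxed constant rank (MPEC-RCR) regularity, and the MPEC no nonzero abnormal multiplier constraint qualification (MPEC-NNAMCQ). For nonlinear programs, Bai and Ye [1] replaced the last condition by directional Robinson stability; see also [2].

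Second-order directional derivatives have been obtained by Shapiro [18], Gauvin and Janin [9], and others [4, 5], and for MPECs by Hu and Ralph [11]. Under a *strong* second-order sufficient condition, together with the Mangasarian–Fromovitz and constant rank conditions, the solution of a nonlinear program is even piecewise smooth [16]. In [10, Corollary 3.20], the strong condition of [11] is weakened to a refined second-order sufficient condition (S-RSOSC). The localized value function is then shown to be differentiable at $p^*$ under the MPEC linear independence constraint qualification (MPEC-LICQ). These results do not say what the weaker second-order condition implies beyond order two.

In this paper, we answer this question completely for analytic data and a fixed ray. Assume restricted inf-compactness, and assume MPEC-RCR regularity and second-order growth at each optimal solution. Unless $v$ jumps upward at $0$, it is a convergent Puiseux series

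$$
v(t)=a_0+a_1t+a_2t^2+a_3t^3+a_4t^4+a_{9/2}t^{9/2}+\sum_{\alpha>9/2}a_\alpha t^\alpha ,
$$

in which $a_{9/2}\le0$ and the first nonzero $a_\alpha$ with $9/2<\alpha<5$, if any, is negative (Theorem 4.5). Conversely, every convergent series of this form is the value function of an analytic program satisfying MPEC-LICQ and S-RSOSC (Theorem 5.2). For instance,

$$-t^{9/2},\qquad -t^{14/3}+t^{19/4},\qquad t^{16/3}$$

occur, whereas

$$-t^{13/3},\qquad t^{9/2},\qquad -t^{9/2}+t^{14/3}$$

do not. In particular, complementarity constraints, moving curved constraints, and nonunique multipliers produce no germ that does not already occur on a fixed orthant. For $C^5$ data and continuous $v$, the description remains valid modulo $O(t^5)$. The largest possible common denominator of the exponents below five lies between $2^n-3$ and $3^n$ when $n\ge3$.

Section 3 reduces the problem to finitely many problems on fixed polytopes. This reduction also shows that, for the existence of $v'(0+)$, the MPEC-NNAMCQ in [10, Theorem 3.11] can be replaced by continuity of $v$ on an interval $[0,t_0]$. Section 4 proves the three rules, and section 5 gives the constructions.

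## 2. Preliminaries.

The data need only be defined for $p$ near $p^*$, and "analytic" means real analytic. A polytope is the convex hull of finitely many points. The standard simplex is $\{\sigma\ge0\mid\sum_i\sigma_i=1\}$.

### 2.1. Polyhedra and Puiseux series.

LEMMA 2.1. *For each matrix $A$ there are finitely many linear maps $\Lambda_l$ such that, for every $b$,*

$$\{\xi\mid A\xi\ge b\}=\operatorname{conv}\{\Lambda_lb\mid A\Lambda_lb\ge b\}+\{\xi\mid A\xi\ge0\}.$$

*Proof.* Each minimal face of a nonempty polyhedron $\{A\xi\ge b\}$ is an affine set $\{A_I\xi=b_I\}$. The polyhedron is the sum of its recession cone and the convex hull of one point from each minimal face [17, Chapter 8]. Take the maps $b\mapsto A_I^+b_I$, where $A_I^+$ is the pseudoinverse. □

By a *Puiseux series* we mean a real series $\sum a_\alpha t^\alpha$ whose exponents are nonnegative rationals with a common denominator.

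DEFINITION 2.2. *A Puiseux series is* admissible *if*

- (R1) *$a_\alpha=0$ for every noninteger $\alpha<9/2$;*
- (R2) *$a_{9/2}\le0$;*
- (R3) *the first nonzero $a_\alpha$ with $9/2<\alpha<5$, if there is one, is negative.*

Let $\mathcal E$ be the class of functions of small $t\ge0$ of the form

$$
q(t)+at^{9/2}+\rho(t),\qquad a\le0,\quad \rho(t)=o(t^{9/2}),\quad \rho(t)\le Ct^5,\tag{2.1}
$$

where $q$ is a polynomial of degree at most four and $C$ is a constant. The last bound is one-sided. A convergent Puiseux series belongs to $\mathcal E$ if and only if it is admissible.

The class $\mathcal E$ is stable under adding polynomials and $O(t^5)$ terms. It is also stable under finite minima, because for small $t$ only the functions with the lexicographically smallest coefficients of $1,t,\dots,t^4,t^{9/2}$ matter.

We use the following standard facts.

- (F1) A bounded semialgebraic function of small $t>0$ is given by a convergent Puiseux series. So is $\min_{z\in\Delta}\psi(z,t)$ when $\Delta$ is a polytope and $\psi$ is analytic near $\Delta\times\{0\}$ [3, 7].
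- (F2) Let $E$ be a Nash function, that is, an analytic semialgebraic function, near $0\in\mathbb R^k$. There are a polynomial map $e:\mathbb R^k\times\mathbb R^l\to\mathbb R^l$ and an analytic map $y(z)$ such that $e(z,y(z))=0$, $\nabla_ye(0,y(0))$ is nonsingular, and $y_1(z)=E(z)$. This is the local form of the Artin–Mazur theorem [3, Theorem 8.4.4].
- (F3) Over an algebraically closed field of characteristic zero, a polynomial of degree at most four in at most $n$ variables has at most $3^n$ critical values. Indeed, it is constant on each irreducible component of its critical set, and Bézout's inequality [8, Example 8.3.1] bounds the number of components.

### 2.2. Conditions on the MPEC.

For $x^*\in\mathcal X(p^*)$, let $I_g^*$ index the active components of $g$. Let $\mathcal I^*$, $\mathcal J^*$, and $\mathcal K^*$ consist of the indices with $G_i=0<H_i$, $G_i=0=H_i$, and $G_i>0=H_i$ at $(x^*,p^*)$, respectively. The following conditions appear in [10].

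- (A1) *Restricted inf-compactness.* The value $\mathcal V(p^*)$ is finite, and there are a compact set $\Omega$ and $\epsilon_0>0$ such that $\mathcal O(p)\cap\Omega\ne\emptyset$ whenever $\|p-p^*\|<\epsilon_0$ and $\mathcal V(p)<\mathcal V(p^*)+\epsilon_0$.
- (A2) *MPEC-RCR regularity.* For each $x^*\in\mathcal O(p^*)$ and all $I_1\subseteq I_g^*$ and $I_2,I_3\subseteq\mathcal J^*$, the $x$-gradients of $(g_{I_1},h,G_{\mathcal I^*\cup I_2},H_{\mathcal K^*\cup I_3})$ have constant rank near $(x^*,p^*)$.
- (A3) *Second-order growth.* For each $x^*\in\mathcal O(p^*)$ there is $\gamma>0$ such that $f(x,p^*)\ge f(x^*,p^*)+\gamma\|x-x^*\|^2$ for all $x\in\mathcal X(p^*)$ near $x^*$.

When imposed at all optimal solutions, MPEC-LICQ implies (A2) and MPEC-NNAMCQ, and S-RSOSC implies (A3) for $C^2$ data [10, Lemma 3.17]. Under (A1) and MPEC-NNAMCQ, $\mathcal V$ is Lipschitzian near $p^*$ [10, Corollary 4.8].

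Nonlinear programs are MPECs without complementarity pairs. For them MPEC-LICQ is LICQ, and under LICQ the S-RSOSC is the usual second-order sufficient condition (SOSC) on the critical cone.

## 3. Reduction of the value function to fixed polytopes.

In this section the data are of class $C^r$ with $r\ge1$, or analytic, and "smooth" refers to the same class. We first cover the feasible set by smooth images of polyhedra. The use of bases of active gradients is familiar from [12, 16]. Here the basis is chosen to minimize the total slack.

LEMMA 3.1. *Assume (A2) and let $x^*\in\mathcal O(p^*)$. There are finitely many triples $(\Phi,A,\beta)$, where $A$ is a constant matrix and $\Phi(\xi,p)$ and $\beta(p)$ are smooth, such that $\Phi(0,p^*)=x^*$, $\beta(p^*)=0$, the derivative of $\Phi(\cdot,p^*)$ at $0$ is injective, and the following hold.*

(a) *If $(\xi,p)$ is near $(0,p^*)$ and $A\xi\ge\beta(p)$, then $\Phi(\xi,p)\in\mathcal X(p)$.*

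(b) *Given $\delta>0$, if $(x,p)$ is close enough to $(x^*,p^*)$ and $x\in\mathcal X(p)$, then $x=\Phi(\xi,p)$ for one of the triples and some $\xi$ with $\|\xi\|_\infty\le\delta$ and $A\xi\ge\beta(p)$.*

*Proof.* For $\mathcal J\subseteq\mathcal J^*$ and $\mathcal J^c:=\mathcal J^*\setminus\mathcal J$, put

$$e:=(h,G_{\mathcal I^*\cup\mathcal J},H_{\mathcal K^*\cup\mathcal J^c}),\qquad c:=(-g_{I_g^*},G_{\mathcal J^c},H_{\mathcal J}).$$

These functions vanish at $(x^*,p^*)$. Near that point, $x\in\mathcal X(p)$ if and only if $e=0$ and $c\ge0$ for some $\mathcal J$.

Fix $\mathcal J$. Choose a subvector $\bar e$ of $e$ whose $x$-gradients at $(x^*,p^*)$ form a basis of the span of those of $e$. Call an index set $B$ a *basis* if the gradients of $(\bar e,c_B)$ form a basis of the span of those of $(e,c)$. For a basis $B$ and $j\notin B$, write

$$\nabla_xc_j\in\sum_{i\in B}\alpha_{ji}\nabla_xc_i+\operatorname{span}\nabla_x\bar e\quad\text{at }(x^*,p^*),\qquad B_j:=\{i\in B\mid\alpha_{ji}\ne0\}.$$

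Choose a matrix $S$ such that $(\bar e,c_B,S(x-x^*))$ has a nonsingular $x$-Jacobian. For $\xi=(y,u)$, let $x=\Phi(\xi,p)$ be the local solution of

$$\bar e(x,p)=0,\qquad c_B(x,p)=y,\qquad S(x-x^*)=u.$$

By (A2), throughout a neighborhood the gradients of $e$ lie in the span of those of $\bar e$, and $\nabla_xc_j$ lies in the span of those of $(\bar e,c_{B_j})$. Hence, on a small box, $e(\Phi(\xi,p),p)=:e^0(p)$ is independent of $\xi$, and $c_j(\Phi(\xi,p),p)$ depends only on $(y_{B_j},p)$. Define

$$\ell_j(y,p):=c_j(\Phi(0,p),p)+\sum_{i\in B_j}\alpha_{ji}y_i,\qquad \mu_j(y):=\max\big(\{0\}\cup\{y_i\mid i\in B_j\}\big).$$

By continuity of the derivatives, after shrinking the box,

$$|c_j(\Phi(\xi,p),p)-\ell_j(y,p)|\le\tfrac12\mu_j(y)\qquad\text{when }y\ge0.\tag{3.1}$$

The system

$$e^0(p)=0,\qquad y\ge0,\qquad \ell_j(y,p)\ge\tfrac12\mu_j(y)\quad(j\notin B)\tag{3.2}$$

can be written as $A\xi\ge\beta(p)$ with $\beta(p^*)=0$, where zero rows of $A$ are allowed. This defines one triple for each pair $(\mathcal J,B)$, and (a) follows from (3.1).

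For (b), let $e(x,p)=0$ and $c(x,p)\ge0$. Choose a basis $B$ minimizing $\sum_{i\in B}c_i(x,p)$, and put $\xi=(y,u):=(c_B(x,p),S(x-x^*))$. Then $\xi$ is small and $x=\Phi(\xi,p)$. If $j\notin B$ and $i\in B_j$, exchanging $i$ for $j$ gives another basis. Thus $c_j(x,p)\ge\mu_j(y)$, and (3.1) yields (3.2). □

Given a triple and a small $\delta>0$, let $K:=\{k\mid Ak\ge0,\ \|k\|_\infty\le2\delta\}$. For a nonempty set $L$ of the indices in Lemma 2.1, define the *branch*

$$
W(p):=\min_{\sigma,\ k\in K}\ f\Big(\Phi\Big(\sum_{l\in L}\sigma_l\Lambda_l\beta(p)+k,\ p\Big),\,p\Big),\tag{3.3}
$$

where $\sigma$ ranges over the standard simplex. Call $W$ *available* at $p$ if $A\Lambda_l\beta(p)\ge\beta(p)$ for all $l\in L$.

THEOREM 3.2. *Under (A1) and (A2), there are $\epsilon>0$ and finitely many branches, each with $W(p^*)=\mathcal V(p^*)$, such that for $p$ near $p^*$:*

(i) *$\mathcal V(p)\le W(p)$ for every branch available at $p$;*

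(ii) *if $\mathcal V(p)<\mathcal V(p^*)+\epsilon$, then equality holds for some available branch.*

*Proof.* The set $\mathcal O(p^*)\cap\Omega$ is nonempty and compact. At each of its points, choose any $\delta>0$ so small that Lemma 3.1(a) applies for $\|\xi\|_\infty\le3\delta$ and $p$ near $p^*$. Finitely many of the corresponding neighborhoods in Lemma 3.1(b) cover $(\mathcal O(p^*)\cap\Omega)\times\{p^*\}$. Keep all the branches belonging to their centers.

For $p$ near $p^*$ we have $\|\Lambda_l\beta(p)\|_\infty\le\delta$, so Lemma 3.1(a) gives (i). Every branch is available at $p^*$, and taking $k=0$ shows that $W(p^*)=\mathcal V(p^*)$.

If $p^i\to p^*$, $\limsup\mathcal V(p^i)\le\mathcal V(p^*)$, and $x^i\in\mathcal O(p^i)\cap\Omega$, then every cluster point of $\{x^i\}$ lies in $\mathcal O(p^*)\cap\Omega$. Consequently, if $\epsilon$ is small and $p$ is as in (ii), there is $x\in\mathcal O(p)$ with $(x,p)$ in one of the chosen neighborhoods.

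Write $x=\Phi(\xi,p)$ as in Lemma 3.1(b), and decompose $\xi$ by Lemma 2.1. The recession component has $\|k\|_\infty\le2\delta$. Thus an available branch satisfies $W(p)\le f(x,p)=\mathcal V(p)$. □

COROLLARY 3.3. *Let the data be $C^1$, and assume (A1) and (A2). Then $(v(t)-v(0))/t$ has finitely many cluster points in $\mathbb R\cup\{+\infty\}$ as $t\downarrow0$. If $v$ is finite and continuous on some interval $[0,t_0]$, then $v'(0+)$ exists and is finite.*

*Proof.* Each branch is directionally differentiable by Danskin's theorem [5, Theorem 4.13]. By Theorem 3.2, every cluster point is $+\infty$ or the directional derivative of a branch. Under the continuity assumption, (ii) applies for all small $t$, so $+\infty$ is excluded. The quotient is then continuous in $t>0$. Its cluster set is therefore an interval, and hence a single point. □

*Example 3.4.* Minimize $-x$ subject to $x\le p$ and $0\le x\perp\chi(p)\ge0$, where $\chi\ge0$ and $\chi(0)=0$. Conditions (A1)–(A3) hold at $p^*=0$. For $d=1$, we have $v(t)=-t$ if $\chi(t)=0$, and $v(t)=0$ otherwise.

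The choice $\chi(p)=e^{-1/p^2}\sin^2(1/p)$ shows that continuity on an interval cannot be omitted, even for $C^\infty$ data. For $\chi(p)=p^2$ we get $v'(0+)=0$, while the linearized problem has value $-1$. Thus continuity gives the existence of the derivative, but not the formula [10, (3.10)].

## 4. Expansion of the value function.

### 4.1. Polynomials on polytopes.

The *polar form* of order $j$ of a polynomial $P$ with $\deg P\le j$ is the unique symmetric function $\hat P(u_1,\dots,u_j)$ that is affine in each argument and satisfies $\hat P(u,\dots,u)=P(u)$.

The next lemma is a Bernstein-type certificate. Such certificates are classical for strictly positive polynomials [13]; for the difficulties caused by zeros of quartics, see Sloth [19]. The error bound in (b) is Hoffman's for $j=1$ and is due to Luo and Sturm [14] for $j=2$.

LEMMA 4.1. *Let $j\in\{1,2,3\}$, and let $P$ be a polynomial of degree at most $j$ that is nonnegative on a polytope $\Delta$.*

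(a) *$\Delta$ is a finite union of polytopes $\Delta'$ such that $\hat P\ge0$ on $(\Delta')^j$. Hence, if $u_l$ are the vertices of $\Delta'$, then $P(\sum_l\sigma_lu_l)$ agrees on the standard simplex with a form of degree $j$ with nonnegative coefficients.*

(b) *If $Z:=\{\theta\in\Delta\mid P(\theta)=0\}$ is nonempty, then it is a finite union of polytopes, and $P\ge\kappa\operatorname{dist}(\cdot,Z)^j$ on $\Delta$ for some $\kappa>0$.*

*Proof.* (a) We use induction on $\dim\Delta$, for all three values of $j$ at once. Dimension zero is trivial. By compactness, it suffices to cover a relative neighborhood of each point, which we translate to $0$. If $P(0)>0$, continuity of $\hat P$ suffices.

Suppose that $P(0)=0$. Let $\ell$ and $q$ be the linear and quadratic parts of $P$, and let $T$ be the tangent cone of $\Delta$ at $0$. Then $\ell\ge0$ on $T$, and $q\ge0$ on $T_0:=T\cap\{\ell=0\}$. Hoffman's bound gives $\operatorname{dist}(u,T_0)\le C\ell(u)$ for $u\in T$. Comparing $u$ with its projection onto $T_0$, we obtain

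$$q(u)\ge-C'\|u\|\ell(u)\qquad(u\in T).\tag{4.1}$$

For small $\delta>0$, a neighborhood of $0$ in $\Delta$ is the union of the pyramids $\operatorname{conv}(\{0\}\cup D)$, where $D$ runs over the intersections of $T\cap\{\|u\|_1=\delta\}$ with the closed orthants. Each nonempty $D$ is a polytope of smaller dimension.

For $1\le i\le j$, let $P_i(u):=\hat P(u,\dots,u,0,\dots,0)$, with $i$ copies of $u$. These polynomials are $P$ if $j=1$; they are $\ell/2$ and $P$ if $j=2$; and they are $\ell/3$, $(2\ell+q)/3$, and $P$ if $j=3$. By (4.1), all of them are nonnegative on $D$ when $\delta$ is small.

The polar form of order $i$ of $P_i$ is $\hat P(u_1,\dots,u_i,0,\dots,0)$. Apply the induction hypothesis to each $P_i$ and intersect the resulting covers. This covers $D$ by polytopes $D'$ such that $\hat P\ge0$ whenever all its arguments lie in $\{0\}\cup D'$. Since $\hat P$ is affine in each argument, the same holds on $\operatorname{conv}(\{0\}\cup D')$.

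(b) By (a), it suffices to consider a nonzero form with nonnegative coefficients that has a zero on the standard simplex of $\mathbb R^N$. Whether it vanishes at $\sigma$ depends only on the support of $\sigma$, so $Z$ is a union of faces.

Let $\mu$ be the least positive coefficient, and put $r:=(P(\sigma)/\mu)^{1/j}$. Every monomial of $P$ contains a coordinate $\sigma_i\le r$. If $Nr<1$, deleting all such coordinates and renormalizing gives a point of $Z$ within distance $2Nr$ of $\sigma$. If $Nr\ge1$, the bound $\operatorname{dist}(\sigma,Z)\le2Nr$ is trivial. □

We shall use (b) as follows. Suppose that $\theta$ minimizes $P+tR(\cdot,t)$ on $\Delta$, where $R$ is a polynomial and $0<t\le1$. Comparison with a nearest point of $Z$ gives

$$\operatorname{dist}(\theta,Z)^j\le Ct\operatorname{dist}(\theta,Z).\tag{4.2}$$

The next lemma is the source of the two sign rules.

LEMMA 4.2. *If $\Gamma$ and $E$ are polynomials, $\deg\Gamma\le3$, and $\Delta$ is a polytope, then $t^3\min_\Delta(\Gamma+tE)$ belongs to $\mathcal E$.*

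*Proof.* Subtract $\min_\Delta\Gamma$ from $\Gamma$ and apply Lemma 4.1(a). Pieces on which $\Gamma$ has no zero contain no minimizer for small $t$. Since $\mathcal E$ is stable under finite minima, we may assume that $\Delta$ is the standard simplex and that $\Gamma$ is a cubic form with nonnegative coefficients and nonempty zero set $Z\subseteq\Delta$. We may also assume that $\min_ZE=0$. Extend $E|_\Delta$ to the smooth function $E(\sigma/\sum_i\sigma_i)$, still denoted by $E$.

Put $\mu(s):=\min_\Delta(\Gamma+s^2E)\le0$. By (4.2), each minimizer $\sigma$ lies within $O(s)$ of $Z$. Hence

$$-Cs\le E(\sigma)\le0,\qquad 0\le\Gamma(\sigma)\le Cs^3,$$

and $a:=\liminf_{s\downarrow0}\mu(s)/s^3$ is finite and nonpositive. It suffices to prove

$$\mu(s)\le as^3+O(s^4).\tag{4.3}$$

Choose $s_k\downarrow0$ realizing the lower limit, with minimizers $\sigma^k\to z$. Then $z\in Z$ and $E(z)=0$. After passing to a subsequence, there is an index set $I$ such that $\sigma^k_i/s_k\to\infty$ for $i\in I$, while $\sigma^k_i/s_k$ converges for $i\notin I$. Write

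$$\sigma^k=\zeta^k+s_kw^k,$$

where $\zeta^k$ is supported in $I$ and $w^k\to w\ge0$ is supported outside $I$.

For large $k$, a nearest point of $Z$ to $\sigma^k$ is positive in all coordinates of $I$. Therefore $\Gamma(\zeta^k)=0$, and so $E(\zeta^k)\ge0$. It follows that

$$E(\sigma^k)\ge s_k\nabla E(z)^Tw+o(s_k).\tag{4.4}$$

The support of $z$ lies in $I$, so $\sigma^k\ge(1-o(1))(z+s_kw)$ componentwise. Because $\Gamma$ has nonnegative coefficients,

$$\Gamma(\sigma^k)\ge(1-o(1))\,\Gamma(z+s_kw).\tag{4.5}$$

Thus the polynomial $s\mapsto\Gamma(z+sw)$ is $O(s_k^3)$ along $\{s_k\}$, which forces $\Gamma(z+sw)=s^3\Gamma(w)$. Now (4.4) and (4.5) give $a\ge\Gamma(w)+\nabla E(z)^Tw$. Testing the point $(z+sw)/(1+s\|w\|_1)$ yields

$$\mu(s)\le s^3\Gamma(w)+s^2E(z+sw)=s^3\big(\Gamma(w)+\nabla E(z)^Tw\big)+O(s^4),$$

which proves (4.3). □

Call a polynomial $\Psi(\theta,t)=\sum_jt^jP_j(\theta)$ *graded* if $\deg P_j\le j$ for all $j$.

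PROPOSITION 4.3. *If $\Psi$ is graded and $\Delta$ is a polytope, then $U(t):=\min_\Delta\Psi(\cdot,t)$ belongs to $\mathcal E$.*

*Proof.* Subtract $P_0+t\min_\Delta P_1$. By (4.2) with $j=1$, for small $t>0$ all minimizers lie in the face on which $P_1=0$. Replace $\Delta$ by this face and drop $P_1$. Next subtract $t^2\min_\Delta P_2$, and let $Z$ be the zero set of $P_2$ in $\Delta$. By (4.2) with $j=2$, all minimizers lie within distance $Ct$ of $Z$.

By Lemma 4.1(b), $Z$ is a finite union of polytopes $Z'$. It is therefore enough to treat the minimum of $\Psi(\theta,t)$ over each of the sets

$$\{(\theta,\zeta)\in\Delta\times Z'\mid\|\theta-\zeta\|_\infty\le Ct\}.$$

Such a set is a nonempty bounded polyhedron with a fixed matrix and a right-hand side affine in $t$. Each candidate point in Lemma 2.1 is affine in $t$, and it is feasible either for all small $t>0$ or for none. Hence, for small $t>0$, the set is the convex hull of a fixed list of affine functions $(\theta_l(t),\zeta_l(t))$. Letting $t\downarrow0$ gives $\theta_l(0)\in Z'$.

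The polynomial $\Psi(\sum_l\sigma_l\theta_l(t),t)$ is graded in $(\sigma,t)$. Its coefficient of $t^2$ vanishes on the standard simplex, because $Z'$ is convex. On that simplex it therefore equals $t^3(\Gamma(\sigma)+tE(\sigma))+O(t^5)$ with $\deg\Gamma\le3$, and Lemma 4.2 applies. □

LEMMA 4.4. *Let $T(\xi,t)$ be a polynomial of degree at most four in $\xi$, where $\xi$ has at most $n$ components. Let $u_1(t),\dots,u_M(t)$ be polynomial curves. Then*

$$U(t):=\min\{T(\xi,t)\mid\xi\in\operatorname{conv}\{u_1(t),\dots,u_M(t)\}\}$$

*is, for small $t$, a convergent Puiseux series whose exponents have a common denominator of at most $3^n$.*

*Proof.* The function $U$ is semialgebraic and bounded near $0$, so (F1) applies. By Carathéodory's theorem, a minimizer is a combination with positive weights of at most $n+1$ of the points $u_i(t)$. By semialgebraic selection, for small $t>0$ we may take a fixed set of indices and weights that are Puiseux series.

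Eliminate one weight. Then $U$ is a critical value of a polynomial of degree at most four in at most $n$ variables, with coefficients in $\mathbb R[t]$.

Regard this polynomial over the algebraically closed field $\bigcup_N\mathbb C((t^{1/N}))$. The automorphism $t^\alpha\mapsto e^{2\pi i\alpha}t^\alpha$ fixes its coefficients and hence permutes its critical values. The orbit of $U$ has $N$ elements, where $N$ is the least common denominator of the exponents of $U$. By (F3), $N\le3^n$. □

### 4.2. The three rules.

THEOREM 4.5. *Assume (A1)–(A3).*

(i) *Let the data be $C^5$, and let $v$ be finite and continuous on some interval $[0,t_0]$. Then*

$$v(t)=\sum_{\alpha<5}a_\alpha t^\alpha+O(t^5),\tag{4.6}$$

*where the sum is admissible and its exponents have a common denominator of at most $3^n$.*

(ii) *Let the data be analytic. Then either $\liminf_{t\downarrow0}v(t)>v(0)$, or $v$ is given for small $t\ge0$ by a convergent admissible Puiseux series.*

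*Proof.* We first show that every branch has an expansion (4.6) along the ray. For a branch (3.3), put

$$\phi(\xi,t):=f(\Phi(\xi,p^*+td),p^*+td),\qquad b_l(t):=\Lambda_l\beta(p^*+td).$$

By (A3) and Lemma 3.1, the numbers $\delta$ in the proof of Theorem 3.2 can be chosen so small that

$$\phi(k,0)-\phi(0,0)\ge\gamma'\|k\|^2\qquad(k\in K)$$

for some $\gamma'>0$. Every convex combination $b$ of the $b_l(t)$ is $O(t)$. Since $\nabla\phi$ is Lipschitzian,

$$\phi(b+k,t)-\phi(b,t)\ge\gamma'\|k\|^2-Ct\|k\|.$$

Thus every minimizing $k$ in (3.3) is $O(t)$. For small $t$ we may therefore replace $K$ by $tK'$, where $K':=\{k\mid Ak\ge0,\ \|k\|_\infty\le C'\}$ is a fixed polytope.

Let $T$ and $\bar b_l$ be the Taylor polynomials of degree four of $\phi$ and $b_l$ at the origin. Then $W(p^*+td)=U(t)+O(t^5)$, where

$$U(t):=\min_{\sigma,\ k\in K'}T\Big(\sum_l\sigma_l\bar b_l(t)+tk,\ t\Big).$$

Because $\bar b_l(0)=0$, the polynomial being minimized is graded in $((\sigma,k),t)$. Proposition 4.3 gives $U\in\mathcal E$. Lemma 4.4 applies to the curves $\bar b_l(t)+tk$, with $k$ a vertex of $K'$. Hence $U$ is a convergent admissible series with common denominator at most $3^n$, and the branch has an expansion (4.6).

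(i) By Theorem 3.2, for each small $t$ the value $v(t)$ equals that of a branch. Let $Q_1,\dots,Q_s$ be the distinct finite sums in the expansions of the branches. For a suitable $C$, the sets

$$\{t\in(0,t_1)\mid |v(t)-Q_i(t)|\le Ct^5\}$$

are relatively closed and cover $(0,t_1)$. They are disjoint when $t_1$ is small, since $|Q_i(t)-Q_j(t)|/t^5\to\infty$ for $i\ne j$. By connectedness, one of them is the whole interval.

(ii) Availability along the ray is described by finitely many analytic inequalities in $t$. Each branch is therefore available either for all small $t>0$ or for none. If no branch is available, Theorem 3.2(ii) gives $v(t)\ge v(0)+\epsilon$ for small $t>0$.

Otherwise, Theorem 3.2 shows that $v$ is the minimum of the available branches. These belong to $\mathcal E$, and they are convergent Puiseux series by (F1). For small $t$, their minimum coincides with one of them. □

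Under MPEC-NNAMCQ, the continuity assumption in (i) holds in every direction and the first alternative in (ii) does not occur. The next example shows that neither (A2) nor (A3) can be omitted.

*Example 4.6.* Take $p^*=0$ and $d=1$. The unconstrained minimization of $x^4-4px$ satisfies (A1) and (A2), and $v(t)=-3t^{4/3}$.

Next, minimize $x_2$ subject to

$$x_2\ge x_1^2+x_1^3,\qquad x_2\ge2p-x_1^2+x_1^3,\qquad -\tfrac12\le x_1\le\tfrac12 .$$

Here (A1), (A3), and the Mangasarian–Fromovitz condition hold. For small $t$,

$$v(t)=\min_{|x_1|\le1/2}\big(t+|x_1^2-t|+x_1^3\big)=t-t^{3/2}.$$

## 5. Realization of admissible series as value functions.

We now show that there are no further rules. The first step lowers degrees by means of an augmented Lagrangian of the kind introduced by Di Pillo and Grippo [6].

LEMMA 5.1. *Let $E$ be a Nash function near $0\in\mathbb R^k$. There are a polynomial $R(z,w)$ of degree at most four and an analytic map $w(z)$ with $w(0)=0$ such that*

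$$R(z,w)\ge R(z,w(z))=E(z)\qquad\text{for all }(z,w)\text{ near }(0,0).$$

*Proof.* Take $e$ and $y(z)$ from (F2). In any monomial of degree greater than two, replace a product of two variables by a new unknown, and add the equation defining that unknown. The Jacobian with respect to the unknowns remains nonsingular, since eliminating the new unknown recovers the old system. Repeating this step, we may assume that $\deg e\le2$.

Put $w:=(y,\lambda)$ and $L(z,w):=y_1-\lambda^Te(z,y)$, so that $\deg L\le3$. Determine $\lambda(z)$ from $\nabla_yL=0$ at $y=y(z)$, and let $w(z):=(y(z),\lambda(z))$. At $w(z)$ we have $L=E(z)$ and $\nabla_wL=0$. The Hessian $\nabla^2_{ww}L$ is nonsingular there, because its $\lambda\lambda$ block is zero and its off-diagonal blocks are nonsingular. Locally, therefore,

$$L(z,w)\ge E(z)-C\|w-w(z)\|^2,\qquad\|\nabla_wL(z,w)\|\ge\kappa\|w-w(z)\|$$

with $\kappa>0$. Take $R:=L+C\kappa^{-2}\|\nabla_wL\|^2$ and translate $w$ by $w(0)$. □

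THEOREM 5.2. *Let $\varphi$ be a convergent admissible Puiseux series. There are $n$ and a function $f(x,p)$, polynomial in $x\in\mathbb R^n$ with coefficients analytic in $p\in\mathbb R$ near $0$, such that the problem*

$$\min\ f(x,p)\quad\text{s.t.}\quad x\ge0\tag{5.1}$$

*has the following properties:*

(a) *(A1) holds at $p^*=0$, $\mathcal O(0)=\{0\}$, and LICQ and SOSC hold at $x^*=0$;*

(b) *$\mathcal V(t)=\varphi(t)$ for all small $t\ge0$.*

*If $\varphi$ is semialgebraic, then $f$ can be taken to be a polynomial in $(x,p)$ of degree at most four in $x$.*

*Proof.* In Steps 1–3 we assume that $\varphi$ is semialgebraic.

*Step 1: the rules give concavity in $\sqrt t$.* Write $\varphi$ as in (2.1), put $\bar q(t):=q(t)+(C+1)t^5$, and define $\omega$ by

$$\varphi(t)=\bar q(t)+t^4\omega(\sqrt t),\qquad\omega(0)=0.$$

Then $\omega(s)-as$ is a convergent Puiseux series that is $o(s)$ and at most $-s^2$. Its leading term is thus $-\gamma s^\nu$ with $\gamma>0$ and $1<\nu\le2$. Termwise differentiation shows that, on some interval $[0,s_0)$, the function $\omega$ is $C^1$, concave, nonincreasing, and nonpositive.

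*Step 2: an envelope of cubics.* The functions $\omega(\sigma)-\sigma\omega'(\sigma)$ and $(-\omega'(\sigma)/2)^{2/3}$ are continuous and semialgebraic on $[0,s_0)$. By (F1), there is an even integer $N$ such that the substitution $\sigma=\tau^N$ turns them into Nash functions $A(\tau)$ and $B(\tau)\ge0$ near $\tau=0$. For $t>0$,

$$\min_{\xi\ge0}\big(\xi^3-3tB(\tau)\xi\big)=-2(tB(\tau))^{3/2}=t^{3/2}\omega'(\sigma).$$

Put $E(\xi,\tau):=A(\tau)-3\xi B(\tau)$. For $\xi\ge0$ and small $\tau$ and $t$, concavity gives

$$t^3\xi^3+t^4E(\xi,\tau)\ge t^4\big[\omega(\sigma)+\omega'(\sigma)(\sqrt t-\sigma)\big]\ge t^4\omega(\sqrt t).$$

Both inequalities are equalities at $\tau=t^{1/(2N)}$ and $\xi=\sqrt{tB(\tau)}$.

Apply Lemma 5.1 to $E$, and write $\zeta=(\xi,\tau,w)$. We obtain a polynomial $R$ of degree at most four and $\delta>0$ such that, for small $t>0$,

$$t^3\xi^3+t^4R(\zeta)\ge t^4\omega(\sqrt t)\qquad(\xi\ge0,\ \|\zeta\|_1\le2\delta).\tag{5.2}$$

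Equality holds at a point $\zeta(t)$ that tends to $0$ as $t\downarrow0$.

*Step 3: homogenization.* Introduce nonnegative variables $x=(x_0,x_1,x_2,\dots)$ and the linear map

$$Sx:=\delta\,(x_1,\ x_2-x_3,\ x_4-x_5,\ \dots)$$

into the space of $\zeta$. The expression $Q(x,p):=p^4R(Sx/p)$ is a homogeneous polynomial of degree four in $(x,p)$. With $r:=\sum_ix_i-p$, define

$$f(x,p):=\bar q(p)+r^2+Mr^4+\delta^3x_1^3+Q(x,p).$$

If $x\ge0$ and $\|x\|_1\ge2|p|$, then $r\ge\|x\|_1/2\ge|p|$. We can therefore fix $M>0$ so large that

$$f(x,p)\ge\bar q(p)+\tfrac14\|x\|_1^2\qquad(x\ge0,\ \|x\|_1\ge2|p|).\tag{5.3}$$

This gives (A1) and $\mathcal O(0)=\{0\}$. LICQ is clear. Also $\nabla_xf(0,0)=0$ and $u^T\nabla^2_{xx}f(0,0)u=2(\sum_iu_i)^2$, which is positive on $\mathbb R^n_+\setminus\{0\}$. Thus SOSC holds.

Let $p=t>0$ be small. If $\|x\|_1\le2t$, then (5.2) with $\zeta=Sx/t$ gives $f(x,t)\ge\varphi(t)$. If $\|x\|_1\ge2t$, the same follows from (5.3) and $\omega\le0$.

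To attain equality, choose $x_1,x_2,\ldots\ge0$ with $Sx=t\zeta(t)$ and $\sum_{i\ge1}x_i=t\|\zeta(t)\|_1/\delta\le t$. Then choose $x_0\ge0$ so that $r=0$. This proves the theorem for semialgebraic $\varphi$.

*Step 4: general series.* Let $N$ now be a common denominator of the exponents of $\varphi$. Write

$$\varphi(t)=\varphi_0(t)+t^{2N+6}\sum_{k=0}^{N-1}u_k(t)\,t^{k/N},$$

where $\varphi_0$ collects the terms with exponent below $2N+6$ and the $u_k$ are analytic near $0$. The finite sum $\varphi_0$ is admissible and semialgebraic. Let $f_0(x,p)$ realize it as above, and put

$$\Theta(\tau,p):=(\tau^N-p)^2+\sum_{k=0}^{N-1}u_k(p)\,p\,\tau^k\Big(p-\frac kN(\tau^N-p)\Big).$$

For $p=t>0$, $\tau\ge0$, and $\tau^N=ts$,

$$t^{-2}\Theta(\tau,t)=(s-1)^2+\sum_{k}u_k(t)\,t^{k/N}\chi_k(s),\qquad\chi_k(s):=s^{k/N}\Big(1-\frac kN(s-1)\Big).$$

Here $\chi_0\equiv1$. For $k\ge1$ we have $|\chi_k(s)-1|\le C(s-1)^2$ on $[0,\infty)$, because $\chi_k(1)=1$, $\chi_k'(1)=0$, and $k<N$. Since $t^{k/N}\to0$ for these $k$, the minimum over $\tau\ge0$ is attained at $s=1$ when $t$ is small. It equals $t^2\sum_ku_k(t)t^{k/N}$.

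For $y=(y_0,y_1)\ge0$, define

$$f_1(y,p):=(y_0+y_1-p)^2+p^{2N+4}\,\Theta(y_1/p,p).$$

This is a polynomial in $y$ with coefficients analytic in $p$, and $f_1(y,0)=(y_0+y_1)^2$. The polynomial $\Theta(\cdot,p)$ is monic of degree $2N$ with bounded coefficients. It is therefore bounded below uniformly for $p$ near $0$, so $f_1(\cdot,p)$ is uniformly coercive on $\mathbb R^2_+$.

For small $t>0$, the minimum of $f_1(\cdot,t)$ is $\varphi(t)-\varphi_0(t)$. It is attained at $y_1=t^{1+1/N}$, $y_0=t-y_1$. The objective $f_0(x,p)+f_1(y,p)$ therefore has properties (a) and (b). □

The value function of a problem with polynomial data is semialgebraic. Theorems 4.5 and 5.2 thus give the following classification.

COROLLARY 5.3. *For a real function $\varphi$ of small $t\ge0$ that is continuous at $0$, the following are equivalent:*

(i) *$\varphi$ agrees near $0$ with $\mathcal V(p^*+td)$ for an analytic MPEC satisfying (A1)–(A3);*

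(ii) *$\varphi$ agrees near $0$ with the value function of an analytic problem (5.1) having property (a) of Theorem 5.2;*

(iii) *$\varphi$ is given near $0$ by a convergent admissible Puiseux series.*

*The equivalence also holds with "polynomial" in place of "analytic," provided that in (iii) the germ $\varphi$ is required to be semialgebraic.*

In particular, adding MPEC-NNAMCQ, MPEC-LICQ, or S-RSOSC to (A1)–(A3) excludes no germ. Every finite admissible sum is semialgebraic, so the rules in (4.6) are also exact for $C^5$ data when the dimension is unrestricted.

Finally, we show that the bound on the denominators has to be exponential in the dimension.

*Example 5.4.* Let $n\ge3$, $k:=n-2$, and $N:=2^{n-1}$. Over $(x_0,x_1,y_1,\dots,y_k)\in\mathbb R^n_+$, minimize

$$f:=\Big(x_0+x_1+\sum_{i=1}^ky_i-p\Big)^2+x_1^3-3p^2x_1y_1+\sum_{i=1}^k(py_{i+1}-y_i^2)^2,$$

where $y_{k+1}:=0$. For small $|p|$, the first square makes $f$ uniformly coercive on the orthant. At $p=0$ the origin is the unique solution, and LICQ and SOSC hold there.

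Put $p=t>0$ and $y=t\eta$. Dropping the first square and minimizing over $x_1\ge0$ gives

$$f\ge t^4\big[R(\eta)-2\sqrt t\,\eta_1^{3/2}\big],\qquad R(\eta):=\sum_{i=1}^k(\eta_{i+1}-\eta_i^2)^2.\tag{5.4}$$

Let $i$ be the first index with $\eta_{i+1}\le\eta_i^2/2$; it exists because $\eta_{k+1}=0$. Then $R(\eta)\ge\eta_i^4/4$ and $\eta_i/2\ge(\eta_1/2)^{2^{i-1}}$. Hence

$$R(\eta)\ge4\min\{(\eta_1/2)^4,(\eta_1/2)^N\}.$$

Minimizing over $\eta_1$ in (5.4), we find that $\mathcal V(t)\ge-Ct^{\alpha_n}$ for small $t$, where

$$\alpha_n:=4+\frac{2^{n-1}}{2^n-3}=\frac92+\frac3{2^{n+1}-6}.$$

Conversely, take $\eta_1=t^{1/(2N-3)}$, $\eta_{i+1}=\eta_i^2$ for $i<k$, and $x_1=t^{3/2}\eta_1^{1/2}$. Since $x_1+\sum_iy_i=o(t)$, we can choose $x_0\ge0$ so that the first square vanishes. At this point $f=-t^{\alpha_n}$. Therefore the leading exponent of $\mathcal V$ is $\alpha_n\in(9/2,5)$, whose denominator in lowest terms is $2^n-3$.

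For $n\ge3$, the largest common denominator in (4.6) thus lies between $2^n-3$ and $3^n$. We do not determine its exact value.

## REFERENCES

[1] K. BAI AND J. J. YE, *Directional necessary optimality conditions for bilevel programs*, Math. Oper. Res., 47 (2022), pp. 1169–1191.

[2] K. BAI AND J. J. YE, *Directional derivative of the value function for parametric set-constrained optimization problems*, arXiv:2311.03604, 2023.

[3] J. BOCHNAK, M. COSTE, AND M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] V. BONDAREVSKY, A. LESCHOV, AND L. MINCHENKO, *Value functions and their directional derivatives in parametric nonlinear programming*, J. Optim. Theory Appl., 171 (2016), pp. 440–464.

[5] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] G. DI PILLO AND L. GRIPPO, *A new class of augmented Lagrangians in nonlinear programming*, SIAM J. Control Optim., 17 (1979), pp. 618–628.

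[7] L. VAN DEN DRIES, *A generalization of the Tarski–Seidenberg theorem, and some nondefinability results*, Bull. Amer. Math. Soc., 15 (1986), pp. 189–193.

[8] W. FULTON, *Intersection Theory*, 2nd ed., Springer, Berlin, 1998.

[9] J. GAUVIN AND R. JANIN, *Directional behaviour of optimal solutions in nonlinear mathematical programming*, Math. Oper. Res., 13 (1988), pp. 629–649.

[10] L. GUO, G.-H. LIN, J. J. YE, AND J. ZHANG, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

[11] X. M. HU AND D. RALPH, *A note on sensitivity of value functions of mathematical programs with complementarity constraints*, Math. Program., 93 (2002), pp. 265–279.

[12] R. JANIN, *Directional derivative of the marginal function in nonlinear programming*, Math. Program. Stud., 21 (1984), pp. 110–126.

[13] R. LEROY, *Certificates of positivity in the simplicial Bernstein basis*, preprint hal-00589945, 2009.

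[14] Z.-Q. LUO AND J. F. STURM, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 383–404.

[15] L. MINCHENKO AND S. STAKHOVSKI, *Parametric nonlinear programming problems under the relaxed constant rank condition*, SIAM J. Optim., 21 (2011), pp. 314–332.

[16] D. RALPH AND S. DEMPE, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Program., 70 (1995), pp. 159–172.

[17] A. SCHRIJVER, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[18] A. SHAPIRO, *Second order sensitivity analysis and asymptotic theory of parametrized nonlinear programs*, Math. Program., 33 (1985), pp. 280–299.

[19] C. SLOTH, *Nonnegative polynomial with no certificate of nonnegativity in the simplicial Bernstein basis*, arXiv:1710.05735, 2017.
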